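# A converse to Maurey's bound in the Gaussian sequence model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a minimax lower bound for the Gaussian sequence model that needs the entropy of the constraint set only at one coarse scale. Let $K\subset\mathbb R^n$ be compact and convex, and suppose that every orthogonal projection of $K$ of corank at most $D$ has $\delta$-entropy at least $h\ge4$. Then, at every noise level $\sigma\le\delta/\sqrt{8h}$, the minimax risk under squared $\ell_2$ loss is at least an absolute constant times
$$\min\Big\{D\sigma^2,\ \frac{\sigma\delta\sqrt h}{\log(\delta/(\sigma\sqrt h))}\Big\}.$$
Behind this bound is a decay law. If the risk is at most $k\sigma^2$ with $k\ge1$, one can project out a single subspace of dimension $O(k)$ so that what remains has entropy $O(1+ku^{-2}\log^2u)$ at scale $u\sigma\sqrt k$, for all $u$ above a constant. For sets of type $p\in(0,2)$, convex or not, $u^{-2}$ becomes $u^{-2p/(2-p)}$, with constants depending on $p$ and the type constant. The $\ell_p$ ball shows that this exponent is optimal and that $\log^2u$ cannot be replaced by $o(\log u)$. We apply the results to polytopes and to sets with irreducible symmetry.

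## 1 Introduction

We observe $Y=\mu+\sigma\xi$, where $\xi\sim N(0,\mathbb I_n)$ and $\mu$ lies in a known compact set $K\subset\mathbb R^n$. The minimax risk is
$$R_\sigma(K)=\inf_{\hat\nu}\sup_{\mu\in K}\mathbb E\|\hat\nu(Y)-\mu\|^2 .$$
For convex $K$, Neykov [12] expressed $R_\sigma(K)$, up to constants, through a fixed point of the local entropy of $K$. To extract a lower bound from his formula, one must find a large packing at a critical scale that shrinks with $\sigma$. In his examples the packing comes from special structure: quadratic convexity, known entropy numbers, or a restricted eigenvalue condition.

Upper bounds need much less. By Maurey's empirical method [15], the convex hull of $e^h$ points of norm at most $\delta$ has entropy $O(h\delta^2/\varepsilon^2)$ at every scale $\varepsilon\le\delta$, and its minimax risk is $O(\sigma\delta\sqrt h)$. We ask whether such coarse information also suffices for lower bounds.

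There is an obvious obstruction. A subset of a $D$-dimensional subspace has risk at most $D\sigma^2$, however rich it is at scale $\delta$. We show that, up to a logarithm, there is no other obstruction. This is the lower bound in the abstract (Theorem 2.9).

The underlying result concerns compact sets of type $p\in(0,2)$, as defined in Section 2. Every compact convex set has type $1$ after a translation. Write $K_E$ for the projection of $K$ onto $E^\perp$. If $R_\sigma(K)\le k\sigma^2$ and $k\ge1$, we find a subspace $E$ with $\dim E\lesssim k$ such that
$$\log\mathcal N(K_E,u\sigma\sqrt k)\lesssim 1+k\,u^{-2p/(2-p)}\log^2u\qquad\text{for all }u\ge C \tag{1}$$
(Theorem 2.8). The constants depend only on $p$ and the type constant. For the $\ell_p$ ball, the reverse inequality holds with $k\,u^{-2p/(2-p)}\log u$ on the right (Proposition 3.3). Thus the $\ell_1$ ball, one of the examples in [12], is extremal among all convex sets up to one logarithm. We do not close this logarithmic gap.

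The proof adds independent dilated copies of priors. The dilations are chosen so that the copies contribute almost additively to the Bayes risk until they saturate some directions. A variational problem then selects one subspace that accounts for saturation at all scales.

### 1.1 Related Literature

Donoho, Liu and MacGibbon [4] showed that Kolmogorov widths give the rate for orthosymmetric quadratically convex sets, and Neykov [13] studies bodies of type 2. Yang and Barron [20] derive rates from global entropy at the critical scale, under a regularity assumption. Pathak and Zhivotovskiy [14] compare local and global entropy in the Dudley and Sudakov bounds.

The closest statistical work we know is that of Zhang [21, 22], who treats $\ell_q$-hulls with $q\le1$ by projecting out a subspace. Lemma 5 of [22] bounds the risk from below in terms of Kolmogorov widths, by averaging the vertices of a simplex of maximal volume. This corresponds to the coarsest end of (1), where the entropy is $O(1)$, and there his bound is sharper by logarithmic factors. Lemma 1 of [22] transfers local covering bounds to linear contractions, using [11]. Our Lemma 2.4 is an information-theoretic relative of it. At the finest end, $u\asymp1$, inequality (1) reverses the elementary upper bound obtained from a subspace and a net. Our subject is the decay between these two ends.

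Several ideas come from elsewhere:

- The signed weights in Lemma 2.5 are the device in Pisier's estimate of the $K$-convexity constant [16, Chapter 2].
- Lemma 2.6 belongs to the family of Fisher information inequalities for sums that begins with Stam [19].
- Extracting structure from a penalized entropy minimizer is in the spirit of Gowers, Green, Manners and Tao [5].
- The principle that slow entropy growth under addition is explained by subspaces appears, with dimension-dependent constants, in Hochman's inverse theorem [8].

### 1.2 Organization

Section 2 proves the decay law and the lower bound. Section 3 contains applications and the examples that limit further improvement. Section 4 lists open questions.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\preceq$ for the semidefinite order. A contraction is a linear map of norm at most one. The projection onto a subspace $E$ is $P_E$, and $K_E=P_{E^\perp}K$. The least number of closed $\varepsilon$-balls covering $K$ is $\mathcal N(K,\varepsilon)$, and its logarithm is the $\varepsilon$-entropy. A prior on $L$ is a random vector with values in $L$. The letters $G,H$ denote standard Gaussian vectors independent of the priors. Unless we say otherwise, $c$, $C$ and the constants in $\lesssim,\gtrsim,\asymp$ depend only on the parameters $p,\tau$ of Definition 2.1. For general convex sets they are therefore absolute.

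## 2 Main Results

**Definition 2.1.** Let $0<p<2$ and $\tau\ge2$. A compact set $K\subset\mathbb R^n$ has *type $p$ with constant $\tau$* if the following hold.

1. $tK\subset K$ for $0\le t\le1$, and $K+K\subset\tau K$.
2. The gauge $|x|=\inf\{r>0:x\in r(K-K)\}$ satisfies
$$\mathbb E\Big|\sum_i\epsilon_ix_i\Big|^2\le\tau^2\Big(\sum_i|x_i|^p\Big)^{2/p}$$
for all finite families $x_i\in\operatorname{span}K$, where the $\epsilon_i$ are independent uniform signs.

A compact convex set containing $0$ has type $1$ with $\tau=2$. Our conclusions are translation invariant, so they apply with $p=1$ to every compact convex set. For $p\le1$, every $\ell_p$-hull $\{\sum\beta_iv_i:\sum|\beta_i|^p\le1\}$ has type $p$ with $\tau=2^{1/p}$. For $1<p<2$, the ball $B_p^n$ has type $p$ with $\tau=2$, by Minkowski's inequality.

Such a set $K$ contains a segment of length $\operatorname{diam}(K)/2$. The two-point bound therefore gives
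$$R_\sigma(K)\gtrsim\min\{\sigma^2,\operatorname{diam}(K)^2\}. \tag{2}$$

Throughout this section $K$ has type $p$ with constant $\tau$. We put $S=(K-K)/2$ and
$$\eta(t)=t^p\big(4/p+\log(1/t)\big)^{2-p},\qquad 0<t\le1 .$$
Note that $\eta(t)\ge t^p$ and $t\eta'(t)\ge(p/2)\eta(t)$.

### 2.1 Information and Covering

For a bounded prior $X$ and a compact set $L$, define
$$I(X)=I(X;X+G),\qquad \operatorname{Cap}(L)=\max_{X\text{ on }L}I(X),$$
$$\Gamma(X)=\mathbb E\operatorname{Cov}(X\mid X+G)=\mathbb E\operatorname{Cov}(G\mid X+G).$$
We first collect standard facts.

**Lemma 2.2.**

1. $I(TX)\le I(X)$ for every contraction $T$, and $I(X)\le I(X+Z)$ for independent $Z$.
2. For symmetric $Q$, $\frac{d}{ds}I(e^{sQ}X)=\operatorname{tr}\big(Q\,\Gamma(e^{sQ}X)\big)$.
3. $\operatorname{tr}\Gamma(X)\le2I(X)$. For $s\ge1$, $I(sX)\le s^2I(X)$ and $I(sX)-I(X)\le\frac{s^2}2\operatorname{tr}\Gamma(X)$.
4. $\Gamma$ is concave in the law of $X$, with respect to $\preceq$. Both $I$ and $\Gamma$ are weakly continuous on priors on a fixed compact set.
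5. $R_1(L)=\max_{X\text{ on }L}\operatorname{tr}\Gamma(X)$.

Part 1 is data processing. Part 2 is the matrix I-MMSE formula [6]. Part 3 follows from part 2 with $Q=\mathbb I$, because $s^{-2}\operatorname{tr}\Gamma(sX)$ is non-increasing in $s$. Concavity in part 4 holds because revealing the component of a mixture lowers the estimation error. Part 5 is the minimax theorem [9].

The next lemma is a version of the bounds of Haussler and Opper [7].

**Lemma 2.3.** For every $\varepsilon>0$ we have $\operatorname{Cap}(L)\le\log\mathcal N(L,\varepsilon)+\varepsilon^2/2$. If $\varepsilon^2\ge8(\operatorname{Cap}(L)+\log5)$, then $\mathcal N(L,\varepsilon)\le4e^{\operatorname{Cap}(L)}$.

*Proof.* For the first claim, condition on the index of a covering ball that contains $X$. A prior on a ball of radius $\varepsilon$ has information at most $\varepsilon^2/2$.

If the second claim fails, $L$ contains $m=\lfloor4e^{\operatorname{Cap}(L)}\rfloor+1\le5e^{\operatorname{Cap}(L)}$ points $x_j$ more than $\varepsilon$ apart. Let $X$ be uniform on them. Put $\ell_j=\varphi(X+G-x_j)/\varphi(G)$, where $\varphi$ is the standard Gaussian density. Then
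$$\mathbb E\sum_j\sqrt{\ell_j}\le1+me^{-\varepsilon^2/8}\le2 .$$
By Jensen's inequality,
$$I(X)=\log m-\mathbb E\log\sum_j\ell_j\ge\log m-2\log\mathbb E\sum_j\sqrt{\ell_j}\ge\log(m/4).$$
This exceeds $\operatorname{Cap}(L)$, a contradiction. ∎

The hypothesis on the minimax risk will enter only through the following lemma.

**Lemma 2.4.** For every contraction $A$ and every $s\ge1$,
$$\operatorname{Cap}(sAS)-\operatorname{Cap}(AS)\le s^2\tau^2R_1(K).$$

*Proof.* Let $K'=K\times K$ and $T(x,y)=A(x-y)/2$. Then $T$ is a contraction and $TK'=AS$. Put $T'=(\mathbb I-T^{\mathsf T}T)^{1/2}$. The map $x\mapsto(Tx,T'x)$ is an isometry, so the chain rule gives
$$I(X)-I(TX)=\mathsf h(T'X+G_2\mid TX+G_1)-\mathsf h(G_2).$$
Here $\mathsf h$ is differential entropy and $G_1,G_2$ are independent standard Gaussian vectors.

The right side does not decrease when $X$ is replaced by $X+Z$ with $Z$ independent, as one sees by conditioning on $Z$. Hence
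$$I(TZ)\le I(T(X+Z))\le I(TX)+I(X+Z)-I(X).$$
Let $X$ attain $\operatorname{Cap}(K')$, and let $Z$ range over priors on $sK'$. Since $K'+sK'\subset s\tau K'$,
$$\operatorname{Cap}(sAS)-\operatorname{Cap}(AS)\le\operatorname{Cap}(s\tau K')-\operatorname{Cap}(K')\le\tfrac12s^2\tau^2R_1(K').$$
The last step uses parts 3 and 5 of Lemma 2.2. Finally, $R_1(K')\le2R_1(K)$. ∎

### 2.2 Sums of Independent Priors

We need weights that retain the linear term of a power series and nearly cancel the others.

**Lemma 2.5.** For every integer $d\ge1$ there are nonzero reals $b_l,\lambda_l$, $1\le l\le2d$, with $|\lambda_l|\le1/2$, such that
$$\sum_lb_l\lambda_l=1,\qquad \sup_{m\ge2}\Big|\sum_lb_l\lambda_l^m\Big|\le d2^{-d},\qquad \beta:=\sum_l|b_l||\lambda_l|^{p/2}\lesssim d^{1-p/2}.$$

*Proof.* Put
$$\theta_l=\frac{(2l-1)\pi}{2d},\qquad b_l=\frac{(-1)^{l+1}}{2d\sin^2(\theta_l/2)},\qquad \lambda_l=\frac{\sin\theta_l}2 .$$
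M. Riesz's interpolation formula [23, Chapter X] states that $\sum_lb_lf(\theta_l)=2f'(0)$ for every trigonometric polynomial $f$ of degree at most $d$.

Taking $f(\theta)=(\frac12\sin\theta)^m$ shows that $\sum_lb_l\lambda_l^m$ equals $1$ for $m=1$ and vanishes for $2\le m\le d$. Taking $f(\theta)=\sin d\theta$ gives $\sum_l|b_l|=2d$. For $m>d$ the sum is therefore at most $2d\cdot2^{-d-1}$ in absolute value.

For $l\le d$ we have $|b_l|\lesssim d/l^2$ and $|\lambda_l|\lesssim l/d$. The indices $l>d$ are symmetric under $\theta\mapsto2\pi-\theta$. Thus $\beta\lesssim d^{1-p/2}\sum_ll^{p/2-2}$, and the series converges because $p<2$. ∎

The next lemma is the main step. It combines priors on small dilates of a set, at any number of scales, into one prior with large Bayes risk.

**Lemma 2.6.** Let $L=AS$ with $A$ invertible. For finitely many integers $j\ge0$, let $Z_j$ be a prior on $2^{-j}L$, and let $w_j>0$ satisfy $\sum_jw_j=1$. Put
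$$M=\sum_j\frac{w_j}{\eta(2^{-j})}\,\Gamma(Z_j).$$
Then $\operatorname{tr}\big(M(M+2\mathbb I)^{-1}\big)\lesssim1+\operatorname{Cap}(L)$.

*Proof.* Multiplying $Z_j$ by an independent sign can only increase $\Gamma(Z_j)$, and the trace in question is monotone in $M$. We may therefore assume that each $Z_j$ is symmetric. Write $\eta_j=\eta(2^{-j})$, $\gamma_j=w_j/\eta_j$ and $\Gamma_j=\Gamma(Z_j)$.

*Step 1: the prior.* Apply Lemma 2.5 with $d_j=2j+4$ to obtain $b_{jl},\lambda_{jl},\beta_j$. Put
$$m_{jl}=\big\lceil\gamma_j\beta_j|b_{jl}||\lambda_{jl}|^{-p/2}\big\rceil .$$
For each triple $\nu=(j,l,i)$ with $1\le i\le m_{jl}$, let $Z_\nu$ be an independent copy of $Z_j$. Set $\lambda_\nu=\lambda_{jl}$ and $a_\nu=\gamma_jb_{jl}/m_{jl}$. Define
$$X=\sum_\nu\lambda_\nu Z_\nu .$$
For each fixed $j$, the choice of $m_{jl}$ gives
$$\sum_{l,i}a_\nu^2=\gamma_j^2\sum_l\frac{b_{jl}^2}{m_{jl}}\le\gamma_j. \tag{3}$$
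Since $2^{-jp}\beta_j^2\lesssim\eta_j$, we also have
$$\sum_\nu(2^{-j}|\lambda_\nu|)^p\le\sum_j2^{-jp}(\gamma_j\beta_j^2+2d_j)\lesssim1 .$$

The $Z_\nu$ are symmetric, so the type inequality yields $\mathbb E|X|_L^2\lesssim1$, where $|\cdot|_L$ is the gauge of $L$. Let $J$ be the least nonnegative integer with $X\in2^JL$. Then $\mathbb E4^J\lesssim1$, and the Shannon entropy of $J$ is at most $(1+\mathbb EJ)\log2$. Conditioning on $J$ and using Lemma 2.2(3), we get
$$\operatorname{tr}\Gamma(X)\le2I(X)\lesssim1+\mathbb E\operatorname{Cap}(2^JL)\lesssim1+\operatorname{Cap}(L). \tag{4}$$
It remains to prove that $\Gamma(X)\succeq M(M+2\mathbb I)^{-1}$.

*Step 2: a vector orthogonal to the data.* Define the residual
$$u_j(z,x)=x-\mathbb E[H\mid Z_j+H=z+x].$$
The vector $u_j(Z_j,H)$ has conditional mean zero given $Z_j+H$. Its covariance matrix and its cross-covariance with $H$ both equal $\Gamma_j$.

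Let $G$ be the noise in the observation $X+G$, and let $G_\nu$ be further independent standard Gaussian vectors. Put
$$H_\nu=\lambda_\nu G+\sqrt{1-\lambda_\nu^2}\,G_\nu,\qquad U_\nu=u_j(Z_\nu,H_\nu),\qquad U=\sum_\nu a_\nu U_\nu .$$
For each $\nu$,
$$X+G=\lambda_\nu(Z_\nu+H_\nu)+\Big(G-\lambda_\nu H_\nu+\sum_{\nu'\ne\nu}\lambda_{\nu'}Z_{\nu'}\Big).$$
The last bracket is independent of $(Z_\nu,H_\nu)$, because the jointly Gaussian vectors $G-\lambda_\nu H_\nu$ and $H_\nu$ are uncorrelated. Hence $\mathbb E[U_\nu\mid X+G]=0$, and so
$$\mathbb E[U\mid X+G]=0. \tag{5}$$

*Step 3: second moments.* Expand $V_j(x)=\mathbb Eu_j(Z_j,x)$ into its Hermite components $V_{j,m}$ of degree $m$. By Step 2 and Jensen's inequality,
$$V_{j,0}=0,\qquad V_{j,1}(x)=\Gamma_jx,\qquad\sum_m\mathbb E\,V_{j,m}(G)V_{j,m}(G)^{\mathsf T}\preceq\Gamma_j .$$
Mehler's formula gives $\mathbb E[U_\nu\mid G]=\sum_m\lambda_\nu^mV_{j,m}(G)$. Consequently $\mathbb E[U\mid G]=MG+r$, where
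$$r=\sum_jw_j\frac{r_j}{\eta_j},\qquad r_j=\sum_{m\ge2}\Big(\sum_lb_{jl}\lambda_{jl}^m\Big)V_{j,m}(G).$$
The vector $r$ is uncorrelated with $G$.

Since $(d_j2^{-d_j})^2\le4^{-j}\le\eta_j$, we have $\mathbb Er_jr_j^{\mathsf T}\preceq\eta_j\Gamma_j$. Convexity of $x\mapsto xx^{\mathsf T}$ then gives $\mathbb Err^{\mathsf T}\preceq M$. Given $G$, the $U_\nu$ are independent, so (3) implies $\mathbb E\operatorname{Cov}(U\mid G)\preceq M$. Altogether,
$$\mathbb EUG^{\mathsf T}=M,\qquad \mathbb EUU^{\mathsf T}\preceq M^2+2M. \tag{6}$$

*Step 4: conclusion.* Let $\Delta=G-\mathbb E[G\mid X+G]$ and $B=(M+2\mathbb I)^{-1}$. By (5) and (6), $\mathbb EU\Delta^{\mathsf T}=M$. Therefore
$$0\preceq\mathbb E(\Delta-BU)(\Delta-BU)^{\mathsf T}\preceq\Gamma(X)-2BM+B(M^2+2M)B=\Gamma(X)-BM .$$
Together with (4), this proves the lemma. ∎

### 2.3 Choosing the Subspace

Lemma 2.6 controls $\operatorname{tr}M$ when the eigenvalues of $M$ are bounded. We now contract $S$ so that this holds for a mixture of the most informative priors.

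**Proposition 2.7.** Suppose that $k\ge1$ and $R_1(K)\le k$. There is a subspace $E$ with $\dim E\lesssim k$ such that
$$\operatorname{Cap}(tK_E)\lesssim k\,\eta(t)\qquad\text{for all }0<t\le1 .$$

*Proof.* Assume $K\ne\{0\}$. Let $t_0\in(0,1]$ be a constant to be chosen, and define
$$\Phi(A)=\sup_{0<t\le t_0}\frac{\operatorname{Cap}(tAS)}{\eta(t)} .$$
This is finite, since $\operatorname{Cap}(tAS)=O(t^2)$. By parts 1 and 3 of Lemma 2.2,
$$\Phi(BA)\le\max\{1,\|B\|^2\}\,\Phi(A). \tag{7}$$
Thus $\Phi$ is continuous on invertible matrices. As $\Phi\ge0$, the function $\Phi(A)-\log|\det A|$ attains its minimum over invertible contractions. Fix a minimizer $A$, and write $L=AS$ and $\Phi=\Phi(A)>0$.

Call a pair $(t,X)$ *active* if $0<t\le t_0$, $X$ is a prior on $L$, and $I(tX)=\Phi\,\eta(t)$. Put $M_{t,X}=\Gamma(tX)/\eta(t)$.

*Optimality in $t$.* For an active pair we have $I(rX)\le\Phi\,\eta(r)$ for $r\le t$, with equality at $r=t$. Comparing left derivatives at $t$ and using Lemma 2.2(2) gives
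$$\operatorname{tr}M_{t,X}\ge\Phi\,\frac{t\eta'(t)}{\eta(t)}\ge\frac p2\,\Phi. \tag{8}$$

*Optimality in $A$.* Let $Q\succeq0$. For $s\ge0$, the matrix $e^{-sQ}A$ is an invertible contraction. The function $I(te^{-sQ}X)/\eta(t)$ and its derivative in $s$ extend continuously by zero to $t=0$. They are then jointly continuous in $(s,t,X)$, with $(t,X)$ in a compact space.

By Danskin's theorem [2] on derivatives of maxima, the right derivative of $\Phi(e^{-sQ}A)$ at $s=0$ equals $-\min\operatorname{tr}(QM_{t,X})$, where the minimum is over active pairs. The penalty $-\log|\det(e^{-sQ}A)|$ has derivative $\operatorname{tr}Q$. Minimality of $A$ therefore gives
$$\min_{\text{active}}\operatorname{tr}(QM_{t,X})\le\operatorname{tr}Q\qquad\text{for all }Q\succeq0 .$$
It follows that the compact convex hull of the active matrices $M_{t,X}$ meets $\{M:M\preceq\mathbb I\}$. Otherwise a strictly separating functional would be a matrix $Q\succeq0$ violating the last display. Hence there are finitely many active pairs and convex weights $\omega_i$ such that
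$$M_0=\sum_i\omega_iM_{t_i,X_i}\preceq\mathbb I .$$

*The bound on $\Phi$.* Group the indices $i$ according to the interval $(2^{-j-1},2^{-j}]$ that contains $t_i$. Let $w_j$ be the total weight of the $j$th group, and let $Z_j$ be the corresponding mixture of the priors $t_iX_i$. It is a prior on $2^{-j}L$.

Within this group $\eta(t_i)\ge\eta(2^{-j})/4$. By concavity of $\Gamma$, the matrix $M$ of Lemma 2.6 satisfies $M\succeq M_0/4$. Using (8) and $M_0\preceq\mathbb I$, we obtain
$$\frac{p\,\Phi}{18}\le\frac{\operatorname{tr}M_0}9\le\operatorname{tr}\big(M_0(M_0+8\mathbb I)^{-1}\big)\le\operatorname{tr}\big(M(M+2\mathbb I)^{-1}\big).$$
Lemma 2.6 now gives $\Phi\le C_1(1+\operatorname{Cap}(L))$, with $C_1$ independent of $t_0$.

Choose $t_0$ so that $C_1\eta(t_0)\le1/2$. Lemma 2.4, applied to the contraction $t_0A$ with $s=1/t_0$, yields
$$\operatorname{Cap}(L)\le\eta(t_0)\Phi+\tau^2t_0^{-2}k .$$
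The last two inequalities show that $\Phi\lesssim k$ and $\operatorname{Cap}(L)\lesssim k$. Hence
$$\operatorname{Cap}(tL)\lesssim k\,\eta(t)\qquad(0<t\le1). \tag{9}$$

*The subspace.* Let $\alpha_i$ be the singular values of $A$. Let $E$ be spanned by the right singular vectors with $\alpha_i\le1/2$. Form $A'$ by replacing each $\alpha_i$ with $\min\{2\alpha_i,1\}$. By (7), $\Phi(A')\le4\Phi$. Minimality of $A$ gives
$$(\log2)\dim E\le\log|\det A'|-\log|\det A|\le3\Phi\lesssim k .$$
Finally, $P_{E^\perp}=BA$ for some $B$ with $\|B\|\le2$, and $K\subset2S$. Therefore $\operatorname{Cap}(tK_E)\le16\operatorname{Cap}(tL)$, and (9) completes the proof. ∎

### 2.4 The Decay Law and the Lower Bound

We can now state the main results. By scaling, both may be proved with $\sigma=1$.

**Theorem 2.8.** Let $K$ have type $p\in(0,2)$ with constant $\tau$. Suppose that $k\ge1$ and $R_\sigma(K)\le k\sigma^2$. Then there is a subspace $E$ with $\dim E\lesssim k$ such that

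**(a)** $R_{s\sigma}(K_E)\lesssim k\sigma^2\,(s\log(es))^{2-p}$ for all $s\ge1$;

**(b)** $\log\mathcal N(K_E,u\sigma\sqrt k)\lesssim1+k\,u^{-2p/(2-p)}\log^2u$ for all $u\ge C$.

*Proof.* Take $E$ from Proposition 2.7. For (a), parts 3 and 5 of Lemma 2.2 give
$$R_s(K_E)=s^2R_1(K_E/s)\le2s^2\operatorname{Cap}(K_E/s)\lesssim ks^2\eta(1/s).$$

For (b), let $C_2\ge1$ be a large constant and put
$$t=C_2\max\Big\{u^{-2/(2-p)}\log u,\ \frac1{u\sqrt k}\Big\},\qquad\varepsilon=tu\sqrt k\ge C_2 .$$
When $u$ exceeds a constant, $u^{-2/(2-p)}\le t\le1$. Hence
$$\operatorname{Cap}(tK_E)\lesssim k\,t^p(\log u)^{2-p}\le C_2^{-(2-p)}\varepsilon^2,$$
with an implicit constant independent of $C_2$. Choose $C_2$ so that both $\operatorname{Cap}(tK_E)$ and $\log5$ are at most $\varepsilon^2/16$. By Lemma 2.3,
$$\log\mathcal N(K_E,u\sqrt k)=\log\mathcal N(tK_E,\varepsilon)\le\varepsilon^2/16+\log4 .$$
Since $\varepsilon^2=C_2^2\max\{ku^{-2p/(2-p)}\log^2u,\,1\}$, this is (b). ∎

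**Theorem 2.9.** Let $K$ have type $p\in(0,2)$ with constant $\tau$, and let $h\ge4$, $D\ge0$ and $\delta>0$. Suppose that $\log\mathcal N(K_E,\delta)\ge h$ for every subspace $E$ with $\dim E\le D$. Then, for $\sigma\le\delta/\sqrt{8h}$,
$$R_\sigma(K)\gtrsim\min\Bigg\{D\sigma^2,\ \delta^p\bigg(\frac{\sigma\sqrt h}{\log(\delta/(\sigma\sqrt h))}\bigg)^{2-p}\Bigg\}.$$

*Proof.* The hypothesis with $E=\{0\}$ gives $\operatorname{diam}(K)>\delta\ge1$. By (2), $k=\max\{1,R_1(K)\}$ is of the same order as $R_1(K)$. Take $E$ from Proposition 2.7. If $\dim E>D$, then $k\gtrsim D$ and we are done.

Otherwise put $t=\sqrt{8h}/\delta\le1$. If $\operatorname{Cap}(tK_E)<h/2$, Lemma 2.3 would give
$$\mathcal N(K_E,\delta)=\mathcal N(tK_E,\sqrt{8h})\le4e^{h/2}<e^h,$$
contrary to the hypothesis. So $h/2\le\operatorname{Cap}(tK_E)\lesssim k\,\eta(t)$. The claim follows from $\eta(t)\asymp(\sqrt h/\delta)^p\log^{2-p}(\delta/\sqrt h)$. ∎

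Combining Theorem 2.8 with the upper bound of [12] gives a purely geometric statement. Let $M^{\rm loc}(\varepsilon)$ be the largest size of an $\varepsilon/c$-packing of $K\cap B(\theta,\varepsilon)$ over $\theta\in K$, where $c$ is the large absolute constant of [12]. For convex $K$, this function is non-increasing, and
$$R_\sigma(K)\lesssim\varepsilon^{*2},\qquad\varepsilon^*=\sup\{\varepsilon:\varepsilon^2/\sigma^2\le\log M^{\rm loc}(\varepsilon)\}.$$
See [17] and [14, Proposition 5.1] for corrected proofs of this upper bound.

**Corollary 2.10.** Let $K$ be compact and convex, with $\log M^{\rm loc}(\varepsilon)\le k$ for some $k\ge1$. There is a subspace $E$ with $\dim E\lesssim k$ such that $\log\mathcal N(K_E,u\varepsilon)\lesssim1+ku^{-2}\log^2u$ for all $u\ge C$.

*Proof.* With $\sigma=\varepsilon/\sqrt k$ we have $\varepsilon^*\le\varepsilon$, so $R_\sigma(K)\lesssim k\sigma^2$. Apply Theorem 2.8(b) with $p=1$. ∎

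## 3 Examples

We begin with a class for which the subspace can be dropped. We then show how far the theorems can be improved, treat polytopes, and explain why star-shapedness alone is insufficient.

### 3.1 Sets with Irreducible Symmetry

Say that $K$ has *irreducible symmetry* if the group of orthogonal maps preserving $K$ has no invariant subspace other than $\{0\}$ and $\mathbb R^n$. Examples are $\ell_p$ balls, Schatten balls, and convex hulls of orbits of irreducible groups.

**Lemma 3.1.** If a compact set $K$ has irreducible symmetry, then $R_\sigma(K_E)\ge(1-\dim E/n)R_\sigma(K)$ for every subspace $E$.

*Proof.* Let $\sigma=1$. Average a least favorable prior over the group, and call the result $X$. By concavity, $X$ is still least favorable. The matrix $\Gamma(X)$ commutes with the group, so it equals $(R_1(K)/n)\mathbb I$. Discarding the data in $E$ can only increase the error in estimating $P_{E^\perp}X$. Thus $\operatorname{tr}\Gamma(P_{E^\perp}X)\ge\operatorname{tr}(P_{E^\perp}\Gamma(X))$. ∎

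**Corollary 3.2.** If $K$ has type $p$ with constant $\tau$ and irreducible symmetry, then for all $\sigma>0$ and $s\ge1$,
$$R_\sigma(K)\gtrsim\min\Big\{n\sigma^2,\ \frac{R_{s\sigma}(K)}{(s\log(es))^{2-p}}\Big\}.$$

*Proof.* If $\operatorname{diam}(K)\le\sigma$, use (2) and $R_{s\sigma}(K)\le\operatorname{diam}(K)^2$. Otherwise apply Theorem 2.8 with $k=\max\{1,R_\sigma(K)/\sigma^2\}$, which is of order $R_\sigma(K)/\sigma^2$ by (2). If $\dim E>n/2$, then $k\gtrsim n$. If not, Lemma 3.1 gives $R_{s\sigma}(K)\le2R_{s\sigma}(K_E)$, and part (a) applies. ∎

Dividing $\sigma$ by $s$ corresponds to multiplying the sample size by $s^2$. For a convex set with irreducible symmetry, this lowers the risk by a factor of at most $Cs\log(es)$, until the risk reaches the order of the unconstrained risk.

### 3.2 $\ell_p$ Balls

We use the rate of Donoho and Johnstone [3], in the non-asymptotic form of [9, Chapter 11]. For $0<p<2$ and $\sqrt{1+\log n}\le r/\sigma\le n^{1/p}$,
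$$R_\sigma(rB_p^n)\asymp r^p\sigma^{2-p}\big(1+\log(n\sigma^p/r^p)\big)^{1-p/2}. \tag{10}$$

**Proposition 3.3.** Let $0<p<2$ and $a\ge1$. There are $c_0,c>0$, depending only on $p$ and $a$, with the following property. Fix $s\ge1$ and $u\ge2$. For all sufficiently large $k$, the set
$$K=(c_0k)^{1/p}B_p^n,\qquad n=\lceil2ak\rceil,$$
satisfies $R_1(K)\le k$, and every subspace $E$ with $\dim E\le ak$ satisfies
$$R_s(K_E)\ge c\,k\,s^{2-p}\log^{1-p/2}(es),\qquad\log\mathcal N(K_E,u\sqrt k)\ge c\,k\,u^{-2p/(2-p)}\log u .$$

*Proof.* Constants in this proof may depend on $a$. By (10), $R_1(K)\le k$ when $c_0$ is small enough. For each fixed $s$, formula (10) applies at noise level $s$ once $k$ is large. Together with Lemma 3.1, it proves the first lower bound.

For the second, put $t=c_1u^{-2/(2-p)}\sqrt{\log u}$ with $0<c_1\le1$. Then $t\le u^{-1/2}$. The first bound at noise level $1/t$ gives, for large $k$,
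$$2\operatorname{Cap}(tK_E)\ge t^2R_{1/t}(K_E)\gtrsim k\,t^p(\log u)^{1-p/2}=c_1^{-(2-p)}kt^2u^2 .$$
Choose $c_1$ so small that $\operatorname{Cap}(tK_E)\ge kt^2u^2$. The first part of Lemma 2.3, with $\varepsilon=tu\sqrt k$, yields
$$\log\mathcal N(K_E,u\sqrt k)\ge\tfrac12kt^2u^2=\tfrac12c_1^2\,k\,u^{-2p/(2-p)}\log u .$$
This is the second lower bound. ∎

Thus the powers of $s$ and $u$ in Theorem 2.8 are optimal, and the logarithmic factors can at best be replaced by their square roots. This remains so for any larger constant in the bound on $\dim E$.

The same example limits Theorem 2.9. Take $\sigma=1$, $D=ak$, $\delta=u\sqrt k$ and $h=cku^{-2p/(2-p)}\log u$. Then $\delta^ph^{1-p/2}\asymp k(\log u)^{1-p/2}$, whereas $R_1(K)\le k$. Fixing a large $a$ and letting $u\to\infty$ shows that the exponent $2-p$ of the logarithm cannot be lowered below $1-p/2$.

### 3.3 Polytopes

The lower bounds for polytopes in [12, Section 3.6] and [18] assume a restricted eigenvalue condition on combinations of the vertices. At the price of a logarithm, pairwise separation and a covariance bound suffice.

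**Corollary 3.4.** Let $v_1,\dots,v_N$ lie in the Euclidean unit ball, with $N\ge110$. Assume that
$$\|v_i-v_j\|\ge\delta\quad(i\ne j),\qquad\frac1N\sum_iv_iv_i^{\mathsf T}\preceq\frac{\mathbb I}D .$$
Let $K=\operatorname{conv}\{v_1,\dots,v_N\}$. For $\sigma\le\delta/(15\sqrt{\log N})$,
$$\min\Big\{\delta^2D\sigma^2,\ \frac{\delta\sigma\sqrt{\log N}}{\log(\delta/(\sigma\sqrt{\log N}))}\Big\}\lesssim R_\sigma(K)\lesssim\sigma\sqrt{\log N}.$$

*Proof.* The upper bound is standard [1]. The least squares estimator satisfies $\|\hat\mu-\mu\|^2\le2\sigma\langle\xi,\hat\mu-\mu\rangle$, and $\mathbb E\max_i\langle\xi,v_i\rangle\le\sqrt{2\log N}$.

For the lower bound, let $\dim E\le\delta^2D/32$. The average of $\|P_Ev_i\|^2$ is at most $\delta^2/32$, so at least half of the points satisfy $\|P_Ev_i\|\le\delta/4$. Their projections onto $E^\perp$ are $\delta/2$-separated. Hence $\log\mathcal N(K_E,\delta/5)\ge\log(N/2)\ge4$. Apply Theorem 2.9 with $p=1$. ∎

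The bound contains $\log N$ even when $N$ is superpolynomial in $D$. In the bounds based on Kolmogorov widths [22, Lemma 5], the corresponding logarithm is that of a dimension.

### 3.4 Star-Shaped Sets

The local entropy formula extends to star-shaped sets [17], but the decay law does not. Let $K$ be the union of the segments $[-r,r]e_i$, $1\le i\le n$. Its points are 1-sparse, so $R_1(K)\lesssim\log n$ uniformly in $r$ [9].

For every proper subspace $E$, some $e_i$ satisfies $\|P_{E^\perp}e_i\|\ge n^{-1/2}$. Thus $K_E$ contains a segment of length at least $2r/\sqrt n$. At any fixed scale, its entropy tends to infinity with $r$, uniformly in $E$. For large $n$, no subspace of dimension $O(\log n)$ can therefore satisfy a bound like (1).

## 4 Discussion

We have shown that coarse-scale entropy that survives low-corank projections forces a minimax lower bound at all smaller noise levels. Among sets of type $p$, the $\ell_p$ ball is extremal up to a logarithm.

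The main open question is whether $\log^2u$ in (1) can be replaced by $\log u$. The logarithmic factor enters our proof only through Lemma 2.5, which cancels the higher Hermite components without using any information about their size. A bound on those components in terms of $\|\Gamma(Z_j)\|$ might close the gap.

Our subspace comes from an optimization over all priors, and we do not know how to compute it efficiently. It would also be useful to know whether the logarithm in Corollary 3.4 can be removed under the same assumptions.
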